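# From Detected to Certified Risk Updates: A Square-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** If $n$ observations can prove that the current model is improvable, how many are needed to produce an improving update and certify it? We determine the worst-case answer, up to universal constants, for convex losses and convex statistical models. Every test that detects an available risk gain $\gamma$ can be converted into a simultaneous confidence field whose minimizer is certified to gain the same $\gamma$. For a family of laws covered by $e^H$ Kullback–Leibler balls of radius $K$, the conversion at confidence $1-\alpha$ uses order
$$n\{nK+\sqrt H+\log(1/\alpha)\}$$
observations. Each term is necessary, already for affine losses on a Euclidean ball. The same formula gives the cost of making a test of a convex hypothesis valid under adaptively chosen null laws. For Gaussian affine losses with known covariance, the square root of the dimension, or of a ridge effective dimension, replaces $\sqrt H$.

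## 1. Introduction

Suppose the data show that some update of the current model would reduce population risk. How much more data does it take to name such an update and give a valid bound for it?

Let $Z_1,Z_2,\ldots$ be independent with law $P$ in a model $\mathcal M$. An update $v\in\mathcal D$ of the parameter $\theta_0$ has loss increment $\delta_v=\ell_{\theta_0+v}-\ell_{\theta_0}$ and risk change $P\delta_v$. Song [1] constructs confidence fields satisfying
$$\Pr\{\widehat{\mathsf L}(v)\le P\delta_v\le\widehat{\mathsf U}(v)\text{ for all }v\in\mathcal D\}\ge1-\alpha ,\tag{1}$$
and, for affine losses on a ball, characterizes when those fields certify an improvement. We ask what the best possible field can certify.

Fix a target gain $\gamma$. A field *certifies* when it supplies an update $\widehat v$ with $\widehat{\mathsf U}(\widehat v)\le-\gamma$. Define the available gain, and the hypothesis that the target is out of reach, by
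$$G(Q):=\max_{v\in\mathcal D}(-Q\delta_v),\qquad \mathcal N:=\{Q\in\mathcal M:G(Q)<\gamma\}.$$
A *detector of size $n$* is a measurable $\phi:\mathcal Z^n\to[0,1]$ with $Q^n\phi\le1/4$ for every $Q\in\mathcal N$. It *detects* $P$ if $P^n\phi\ge3/4$.

A valid field certifies with probability at most $\alpha$ under $\mathcal N$. Certification is therefore at least as hard as detection. The converse is unclear, because a detector can use collisions, U-statistics, or algebraic relations among the observations without ever identifying an update.

Our construction turns the detector into a sequence of bets on single observations. It alternates between moving a density in the direction of these bets and projecting it onto $\mathcal N$. The projection steps accumulate into one function that separates $P$ from all of $\mathcal N$. An evaluation fold then turns this function into a confidence field.

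### Contributions

Theorem 2.1 converts any detector into a field with finite-sample coverage on $\mathcal M$. The field uses three folds of size $N$. It certifies once $N$ exceeds a constant times $n^2r_N(P)+n\log(1/\alpha)$, where $r_N(P)$ is the Kullback–Leibler risk of any chosen density estimator. The target gain is unchanged, and no complexity measure of $\mathcal D$ appears.

Theorem 2.2 proves that the resulting sample size is optimal in $n,K,H$ and $\alpha$ jointly. For a finite family $\mathcal A$ of possible laws, at fixed confidence, the worst-case ratio of certification cost to detection cost is of order $\sqrt{\log|\mathcal A|}$.

Corollary 2.4 shows that, with a known input law and a fixed number of labels, estimating the best attainable gain is at most quadratically easier than attaining it. Corollary 2.5 gives the sharp cost of dropping the i.i.d. assumption under a convex null. Section 3 treats detectors that are valid only for Gaussian observations.

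### Related work

Table 1 lists earlier results that connect a test to a direction, a separating function, or a predictor.

**Table 1.** Sample size obtained from a test of size $n$, at fixed confidence.

| Result | Null hypothesis | Output | Sample size |
|---|---|---|---|
| Scheffé [2], Birnbaum [3] | One Gaussian mean | Certified direction | $O(n)$ |
| Le Cam [4], Birgé [5], with a union bound | Any convex set | Separating function | $O(n\log\lvert\mathcal A\rvert)$ |
| Vadhan [6], Kothari–Livni [7] | Random labels | Improper predictor | Polynomial in $n$ |
| Theorem 2.2 | Any convex set | Separating function and certified update | $\Theta(n\sqrt{\log\lvert\mathcal A\rvert})$ |

The second row is the closest general bound we know. A detector forces each $P\in\mathcal A$ to have squared Hellinger distance at least $c/n$ from $\mathcal N$. The tests of Le Cam and Birgé then separate each $P$ from $\mathcal N$ individually. That argument does not use the fact that a single detector works for the whole family, which is the source of the square root.

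Gaps between testing and learning are known in particular models. Kong and Valiant [8] estimate the accuracy of the best linear predictor from order $\sqrt d$ isotropic observations. Gerber and Polyanskiy [9] find a quadratic relation between testing and estimation in several nonparametric classes. Balachandran [10] studies the label cost of auditing an update that is already given.

Several of our ingredients are established. Passing from a test to one-step bets is a likelihood form of Yao's hybrid argument [11]. The iteration follows the pattern of boosting proofs of regularity lemmas [12]. The projection is the reverse information projection [13–15], and the risk bound behind $H$ is that of Yang and Barron [16]. Blanc and Valiant [17] use conditioning arguments to compare adaptive and oblivious contamination at polynomial sample cost. Ramdas et al. [18] explain why supermartingale tests remain valid under adaptive switching among null laws. Our lower bound borrows the symplectic structure that makes stabilizer states testable from a constant number of copies [19].

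## 2. Confidence Fields from Arbitrary Detectors

Throughout this section, $\mathcal Z$ is standard Borel and $\alpha\in(0,1/10]$. Laws are identified with their densities relative to a fixed $\sigma$-finite measure, and $\int$ is integration against that measure. We make two assumptions.

- The model $\mathcal M$ is convex.
- The set $\mathcal D$ is a nonempty compact convex subset of a Hausdorff topological vector space. For each $Q\in\mathcal M$, the map $v\mapsto Q\delta_v$ is finite, convex and lower semicontinuous.

Then $G$ and $\mathcal N$ are convex. Models defined by support restrictions, upper bounds on uncentered moments, or a known input law are convex. No smoothness of the loss is required. An arbitrary loss on finitely many candidates is covered by taking $\mathcal D$ to be the simplex of randomized updates.

### 2.1. Projected bets

Split $3N$ observations, with $N\ge n$, into a reference fold, a pilot fold and an evaluation fold, each of size $N$.

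*Reference fold.* Compute any measurable, strictly positive density estimate $\nu$, and write
$$r_N(P):=\mathbb E\,\mathrm{KL}(P\|\nu).$$
The estimate need not belong to $\mathcal M$, and it may ignore the data.

*Pilot fold.* Put $\eta:=1/(100n)$. Let $\mathcal K$ be the closure of $\{(1-\eta)Q+\eta\nu:Q\in\mathcal N\}$ under convergence in $\nu$-probability. Lemma S.1 shows that each function $g$ arising below has a unique *projection* $q\in\mathcal K$, characterized by
$$\int g\,q'/q\le\int g\qquad\text{for all }q'\in\mathcal K.\tag{2}$$
Divide the fold into $R:=\lfloor N/n\rfloor$ batches $(Z_{r,1},\ldots,Z_{r,n})$, and start from $g_1:=\nu$. For $r=1,\ldots,R$, let $q_r$ be the projection of $g_r$, and define
$$
\begin{aligned}
M_{r,i}(z_1,\ldots,z_i)&:=1+\int\phi(z_1,\ldots,z_n)\prod_{j>i}q_r(z_j)\,dz_j, &&0\le i\le n,\\
b_{r,i}(z)&:=\frac{M_{r,i}(Z_{r,1},\ldots,Z_{r,i-1},z)}{M_{r,i-1}(Z_{r,1},\ldots,Z_{r,i-1})}, &&1\le i\le n,\\
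b_r&:=\frac34+\frac1{4n}\sum_{i=1}^nb_{r,i},\qquad g_{r+1}:=q_rb_r .
\end{aligned}\tag{3}
$$
The output of the pilot fold is
$$f:=\frac{3+E}{4},\qquad E:=(1-\eta)\Bigl[\Bigl(\frac{2\nu}{\nu+g_{R+1}}\Bigr)^{2}\prod_{r=1}^Rb_r\Bigr]^{1/R}.\tag{4}$$
If $\mathcal N$ is empty, take $f\equiv2$ instead.

*Evaluation fold.* With the product taken over this fold, put
$$\widehat c:=\Bigl\{\alpha\prod_if(Z_i)\Bigr\}^{1/N},\qquad \widehat{\mathcal C}:=\{Q\in\mathcal M:Qf\ge\widehat c\},$$
and define
$$\widehat{\mathsf L}(v):=\inf_{Q\in\widehat{\mathcal C}}Q\delta_v,\qquad \widehat{\mathsf U}(v):=\sup_{Q\in\widehat{\mathcal C}}Q\delta_v.\tag{5}$$

**Theorem 2.1 (Detection implies certification).** Let $\phi$ be any detector of size $n$.

(i) The field (5) satisfies (1) for every $P\in\mathcal M$.

(ii) If $\phi$ detects $P$ and
$$N\ge2000\max\{n^2r_N(P),\ n\log(1/\alpha)\},\tag{6}$$
then $\min_{v\in\mathcal D}\widehat{\mathsf U}(v)\le-\gamma$ with probability at least $0.9$.

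The proof is in Section S.1. Coverage does not depend on (6), so the user need not know $r_N(P)$. Condition (6) has a simple interpretation. Each batch contributes order $1/n$ to a Kullback–Leibler balance, so the $N/n$ batches contribute order $N/n^2$. Certification follows when this exceeds the error of the reference density.

The theorem also has a version for strict improvement. Suppose that $\mathcal Z$ is finite, $\mathcal M$ is closed, and the null is $\{G\le0\}$. The same construction then gives $\min_v\widehat{\mathsf U}(v)<0$ in (ii).

### 2.2. Entropy bounds and optimality

Call a family $\mathcal A\subset\mathcal M$ *$(K,H)$-covered* if there are at most $e^H$ densities $\nu_j$ such that $\min_j\mathrm{KL}(P\|\nu_j)\le K$ for every $P\in\mathcal A$.

Consider all problems satisfying the standing assumptions, and all $(K,H)$-covered families detected by a single detector of size $n$. Let $\mathfrak m(n,K,H,\alpha)$ be the least $m$ such that, in every such case, some field built from $m$ observations satisfies (1) on $\mathcal M$ and certifies with probability at least $0.9$ on $\mathcal A$. The field may be randomized and may depend on $\mathcal A$.

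**Theorem 2.2 (Square-root law).** There are universal constants $c,C>0$ such that, for $n\ge2048$, $K,H\ge0$ and $\alpha\le1/10$,
$$c\le\frac{\mathfrak m(n,K,H,\alpha)}{n\{nK+\sqrt H+\log(1/\alpha)\}}\le C.\tag{7}$$
The upper bound holds for every $n\ge1$. The lower bound holds already for affine losses on a Euclidean unit ball, with $\mathcal M$ the set of all laws on a finite space.

The terms in $K$ and $H$ are forced by one family of examples. In these examples a good update is hard to find even when no certificate is required.

**Proposition 2.3 (Detectable gains that cannot be attained).** Let $s\in(0,1]\cup\mathbb N$ satisfy $n\min(s,1)\ge2048$. There are an affine problem as in Theorem 2.2, a target $\gamma>0$, a law $\nu$, and a finite family $\mathcal A$ with the following properties.

(i) Every $P\in\mathcal A$ has $G(P)=2\gamma$ and $\mathrm{KL}(P\|\nu)\le2s$. Also, $\log|\mathcal A|\le(ns)^2$.

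(ii) One detector of size $n$ detects every $P\in\mathcal A$.

(iii) If $P$ is drawn uniformly from $\mathcal A$, every update selected from $m$ observations satisfies
$$\mathbb E(-P\delta_{\widehat v})\le250\,\gamma\sqrt{m/(n^2s)}.$$

Both results are proved in Section S.2. Letting $s\to\infty$ with $n$ fixed shows that no bound in terms of $n$ alone is possible.

Table 2 applies Theorem 2.1 to several families. The last row uses the standard entropy bound for Hölder balls [16].

**Table 2.** Sufficient sample sizes at fixed $\alpha$, up to constants.

| Family containing $P$ | Bound on $r_N(P)$ | Observations |
|---|---|---|
| Finite family $\mathcal A$ | $\log\lvert\mathcal A\rvert/N+1/n$ | $n\sqrt{\log(2\lvert\mathcal A\rvert)}$ |
| All laws on a finite $\mathcal Z$ | $\log\lvert\mathcal Z\rvert$ | $n^2\log\lvert\mathcal Z\rvert$ |
| Known input law, labels in a finite $\mathcal Y$ | $\log\lvert\mathcal Y\rvert$ | $n^2\log\lvert\mathcal Y\rvert$ |
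| A $\beta$-Hölder ball of densities on $[0,1]^d$, bounded below | $N^{-2\beta/(2\beta+d)}$ | $n^{(4\beta+2d)/(4\beta+d)}$ |

The optimality in (7) is worst-case over problems, and individual problems can be easier. We make no claim that the projections can be computed efficiently.

### 2.3. Consequences for learning and sequential testing

**Corollary 2.4 (Estimating the gain versus attaining it).** Suppose that $Z=(X,Y)$, that all laws in $\mathcal M$ have the same known input law, and that $2\le|\mathcal Y|<\infty$. Suppose also that an estimator based on $n$ observations satisfies $Q^n\{|\widehat G-G(Q)|\le\varepsilon\}\ge3/4$ for all $Q\in\mathcal M$. Then $Cn^2\log|\mathcal Y|$ observations suffice to select an update with
$$-P\delta_{\widehat v}\ge G(P)-5\varepsilon$$
with probability at least $0.85$, for every $P\in\mathcal M$.

The constant is universal. In particular, it does not depend on the input space, the loss, the update space or $\varepsilon$.

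For the second consequence, call a process an *adaptive null* if the conditional law of each observation, given the past, lies in $\mathcal N$.

**Corollary 2.5 (Cost of adaptive validity).** For any convex $\mathcal N$, the test that rejects when $\widehat c>1$ has level $\alpha$ under every adaptive null. Under the conditions of Theorem 2.1(ii), its power is at least $0.9$. Moreover, (7) remains true when the definition of $\mathfrak m$ asks for a test with this level and power in place of a certifying field.

Both corollaries are proved in Section S.3.

## 3. Gaussian Extension for Affine Losses

A Gaussian family is not a convex set of laws, so Section 2 does not cover detectors that are valid only under Gaussianity. The construction can instead be carried out on the means.

Let $X\sim N(\mu,\Sigma)$ in $\mathbb R^d$, with $\Sigma\succ0$ known. Let $\delta_v(X)=\langle X,v\rangle$ on any compact convex $\mathcal D$, and let $\gamma>0$. For an estimator $\widehat\mu$ based on $N$ observations, put
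$$r_N(\mu):=\tfrac12\,\mathbb E\|\Sigma^{-1/2}(\widehat\mu-\mu)\|^2.$$

**Theorem 3.1 (Gaussian conversion).** For every detector of size $n$ in this model and every $N\ge n$, there is a randomized field based on $3N$ observations that satisfies (1) for all $\mu$. It certifies with probability at least $0.9$ whenever the detector detects $N(\mu,\Sigma)$ and (6) holds with $r_N(\mu)$.

Write $d_\lambda:=\operatorname{tr}\{\Sigma(\Sigma+\lambda I)^{-1}\}$ for the ridge effective dimension.

**Corollary 3.2 (Dimension and effective dimension).** A sufficient number of observations in Theorem 3.1 is
$$Cn\{\sqrt d+\log(1/\alpha)\}.$$
For any fixed $\lambda>0$, the number
$$Cn\{\sqrt{d_\lambda}+n\lambda\|\Sigma^{-1}\mu\|^2+\log(1/\alpha)\}$$
also suffices. For every $n$ and $d$, there are a target $\gamma$ and a detected family for which $cn\sqrt d$ observations are necessary, with $\mathcal D$ the unit ball.

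The proofs are in Section S.4.

## Guide to the Supplement

| Result | Proof location and content |
|---|---|
| Theorem 2.1 | Section S.1: projection, telescoping identity, growth of the bets, and minimax selection |
| Theorem 2.2, Proposition 2.3 | Section S.2: mixture references and symplectic lower bounds |
| Corollaries 2.4 and 2.5 | Section S.3: choice of the target and predictive null processes |
| Theorem 3.1, Corollary 3.2 | Section S.4: Brownian bets and Euclidean projection |

## S.1. Projection and certification

Assume $\mathcal N\ne\varnothing$ until the end of this section. The set $\mathcal K$ is convex and closed under almost-everywhere limits. Each $q\in\mathcal K$ satisfies
$$q\ge\eta\nu,\qquad\int q\le1,\qquad\int\phi\,q^{\otimes n}\le\tfrac14+n\eta=0.26.\tag{S.1}$$
For a mixture $(1-\eta)Q+\eta\nu$, the last bound holds because some observation comes from $\nu$ with probability at most $n\eta$. Fatou's lemma extends both integral bounds to the closure.

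The next lemma is a form of the reverse information projection [13–15]. We include its proof.

**Lemma S.1.** Let $g>0$ satisfy $g\le Aq_0$ for some $q_0\in\mathcal K$ and $A<\infty$. Exactly one $q\in\mathcal K$ satisfies (2).

*Proof.* Maximize $J(q):=\int g\log(q/q_0)$ over $\mathcal K$. We have $J(q_0)=0$ and $\int g\,q/q_0\le A$. The positive parts of $\log(q/q_0)$ are therefore uniformly integrable under the finite measure with density $g$.

Take a maximizing sequence with $J\ge0$. Komlós's theorem [20] says that an $L^1$-bounded sequence has a subsequence whose Cesàro means converge almost everywhere. These means are still maximizing, by concavity. Their limit $q$ lies in $\mathcal K$ and is a maximizer, by uniform integrability and Fatou's lemma.

For $q'\in\mathcal K$ and $0<t\le1/2$, maximality gives
$$\int g\,t^{-1}\log\{1+t(q'/q-1)\}\le0.$$
The factor multiplying $g$ is at least $-2\log2$, and it increases to $q'/q-1$ as $t\downarrow0$. Monotone convergence gives (2).

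If $q$ and $q'$ both satisfy (2), then $\int g\,(q/q'+q'/q-2)\le0$. Hence $q=q'$ almost everywhere. ∎

By Fatou's lemma, it suffices to check (2) for mixtures formed from a countable dense subset of $\mathcal N$. The map $(\nu,g)\mapsto q$ thus has a Borel graph in a Polish space and is Borel. We use jointly measurable versions throughout.

**Lemma S.2 (Null bound).** For every realization of the first two folds, the recursion (3) is well defined, $0<E\le5$, and $Qf\le1$ for all $Q\in\mathcal N$.

*Proof.* We have $g_1\le q_0/\eta$ for any $q_0\in\mathcal K$, so $q_1$ exists. Given $q_r$, each $M_{r,i}$ lies in $[1,2]$, and
$$\int M_{r,i}(z_1,\ldots,z_{i-1},z)\,q_r(z)\,dz=\int q_r+M_{r,i-1}-1\le M_{r,i-1}.$$
Hence $b_{r,i}\in[1/2,2]$ and $\int q_rb_{r,i}\le1$. It follows that $b_r\in[7/8,5/4]$ and $\int g_{r+1}\le1$. Since $0<g_{r+1}\le\frac54q_r$, Lemma S.1 applies again. These bounds also give $0<E\le\frac54\cdot4^{1/R}\le5$.

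The relation $g_r/q_r=g_rb_r/g_{r+1}$ telescopes to
$$\prod_{r=1}^R\frac{g_r}{q_r}=\frac{\nu}{g_{R+1}}\prod_{r=1}^Rb_r.\tag{S.2}$$
Combine this with $\{2\nu/(\nu+g)\}^2\le\nu/g$ and the arithmetic–geometric mean inequality to obtain
$$E\le\frac{1-\eta}{R}\sum_{r=1}^R\frac{g_r}{q_r}.$$
For $Q\in\mathcal N$, inequality (2) with $q'=(1-\eta)Q+\eta\nu$ gives $(1-\eta)Q(g_r/q_r)\le1$. Thus $QE\le1$, and so $Qf\le1$. ∎

**Lemma S.3 (Growth under a detected law).** Under the conditions of Theorem 2.1(ii), with probability at least $0.92$,
$$P(1/f)\le1-0.0075/n .$$

*Proof.* We use two inequalities for $0<x\le9$:
$$\log\frac{3+x}4\ge\frac{\sqrt x-1}2,\qquad \frac4{3+x}\le1-\frac{\log x}4.\tag{S.3}$$
Both are equalities at $x=1$. In the variable $u=\sqrt x$, the slack in the first has derivative $(u-1)(3-u)/\{2(3+u^2)\}$. The slack in the second has derivative $(x-1)(9-x)/\{4x(3+x)^2\}$. Each slack is therefore minimized at $x=1$.

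Condition (6) implies $R\ge4000$ and $R\ge0.999N/n$. Write $\phi_r$ for the value of $\phi$ on batch $r$. We intersect three events.

1. The event $\mathrm{KL}(P\|\nu)\le R/(100n)$ fails with probability at most $0.051$, by Markov's inequality and (6).
2. The event $R^{-1}\sum_r\phi_r\ge0.7$ fails with probability at most $e^{-R/200}$, by Hoeffding's inequality.
3. Each function $b_{r,i}$ is determined before $Z_{r,i}$ is observed. The product $\prod_{r,i}\{\sqrt{b_{r,i}(Z_{r,i})}/P\sqrt{b_{r,i}}\}$ therefore has mean one. The event that it is at most $e^4$ fails with probability at most $e^{-4}$.

The intersection has probability at least $0.92$. We work on it from now on.

Within a batch, the bets multiply to $(1+\phi_r)/M_{r,0}$. Using (S.1) and $\log(1+\phi_r)\ge\phi_r\log2$, the second event gives
$$\sum_{r,i}\log b_{r,i}(Z_{r,i})\ge R\,(0.7\log2-\log1.26)\ge R/4.$$
The third event then gives $\sum_{r,i}\log P\sqrt{b_{r,i}}\ge R/8-4$. By concavity, the first inequality in (S.3), and $x-1\ge\log x$,
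$$\sum_rP\log b_r\ge\frac1n\sum_{r,i}P\log\frac{3+b_{r,i}}4\ge\frac1{2n}\sum_{r,i}\log P\sqrt{b_{r,i}}\ge\frac{R/16-2}{n}.$$

The function $(\nu+g_{R+1})/2$ has integral at most one. Jensen's inequality gives
$$P\log\frac{\nu+g_{R+1}}{2\nu}\le\mathrm{KL}(P\|\nu)\le\frac R{100n}.$$
Substitute the last two bounds in (4), and use $\log(1-\eta)\ge-0.0102/n$. This yields
$$P\log E\ge\frac1n\Bigl(\frac1{16}-\frac2R-0.02-0.0102\Bigr)\ge\frac{0.03}n.$$
The second inequality in (S.3), applied at $x=E$, completes the proof. ∎

*Proof of Theorem 2.1.* Condition on the first two folds. The product of $f(Z_i)/Pf$ over the evaluation fold has mean one, so $\Pr\{Pf<\widehat c\}\le\alpha$. Off this event, $P\in\widehat{\mathcal C}$. This proves (i).

On the event of Lemma S.3, Markov's inequality and (6) give
$$\Pr\{\widehat c\le1\mid f\}\le\alpha^{-1}\{P(1/f)\}^N\le\alpha^{14}.$$
Hence $\widehat c>1$ with probability at least $0.9$. When $\mathcal N$ is empty, $\widehat c=2\alpha^{1/N}>1$ always.

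If $\widehat c>1$, Lemma S.2 shows that $\widehat{\mathcal C}$ is disjoint from $\mathcal N$. An empty $\widehat{\mathcal C}$ gives $\widehat{\mathsf U}\equiv-\infty$. Otherwise we apply Fan's minimax theorem [21]. It permits the interchange below for a real function that is convex and lower semicontinuous on a compact convex set in one variable, and concave on a convex set in the other:
$$\min_{v\in\mathcal D}\widehat{\mathsf U}(v)=\sup_{Q\in\widehat{\mathcal C}}\min_{v\in\mathcal D}Q\delta_v=-\inf_{Q\in\widehat{\mathcal C}}G(Q)\le-\gamma .$$
This proves (ii).

In the strict version, $\widehat{\mathcal C}$ is compact, and $G$ is lower semicontinuous and positive on it. The infimum is therefore positive. ∎

## S.2. The square-root law

### S.2.1. Upper bound

Mix each center $\nu_j$ with weight $1/(2n)$ of a fixed positive density. This makes the centers positive and increases $K$ by at most $1/n$.

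Put the uniform prior on the centers. Let $\bar\nu_t$ be the predictive density after $t$ observations, and take $\nu=N^{-1}\sum_{t<N}\bar\nu_t$. As in [16], convexity and the chain rule give, for $P\in\mathcal A$,
$$r_N(P)\le\frac1N\,\mathrm{KL}\bigl(P^N\,\big\|\operatorname{Av}_j\nu_j^N\bigr)\le K+\frac1n+\frac HN,$$
where $\operatorname{Av}_j$ is the average over the centers. Condition (6) now holds when
$$N\ge\max\{4000\,n(nK+1),\ 64\,n\sqrt H,\ 2000\,n\log(1/\alpha)\}.$$
Theorem 2.1 gives the upper bound in (7).

### S.2.2. Proof of Proposition 2.3

Put $(k,\tau)=(1,\sqrt s)$ if $s\le1$, and $(k,\tau)=(s,1)$ otherwise. Then $s=k\tau^2$ and $n\tau^2\ge2048$. Let $B:=\lfloor n^2\tau^4/1024\rfloor$, so that $B\ge n^2\tau^4/2048$.

*The laws.* Let $\omega$ be the standard symplectic form on $\mathbb F_2^{2k}$. A *Lagrangian* is a $k$-dimensional subspace on which $\omega$ vanishes. Put $\mathcal Y=\mathbb F_2^{2k}\setminus\{0\}$ and $\mathcal Z=\{1,\ldots,B\}\times\mathcal Y$. We call the first coordinate the block. Let $\nu$ be uniform on $\mathcal Z$. All densities and $L^p$ norms below refer to uniform laws, and $\|\cdot\|$ is the $L^2$ norm.

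For a Lagrangian $L$, the function $u_L:=(2^k+1)\mathbf 1_L$ is a density on $\mathcal Y$, and $\|u_L-1\|^2=2^k$. Let $\mathcal A$ consist of the densities
$$p(i,y)=1+\tau\{u_{L_i}(y)-1\},$$
where $L_1,\ldots,L_B$ range over all Lagrangians. Jensen's inequality gives $\mathrm{KL}(P\|\nu)\le\log(1+\tau^22^k)\le2s$. A Lagrangian is determined by $k$ vectors of $2k$ bits, so $\log|\mathcal A|\le2Bk^2\le(ns)^2$.

*The loss.* Put $\gamma:=\tau2^{k/2}/2$. Let $\Pi$ denote averaging within blocks, and let $\mathcal D$ be the unit ball of mean-zero functions on $\mathcal Z$. Define the affine increments
$$\delta_v:=-(I+\gamma\sqrt B\,\Pi)v .$$
For a law $Q$ with density $q$,
$$G(Q)=\|(I+\gamma\sqrt B\,\Pi)(q-1)\|.$$
Every $P\in\mathcal A$ gives equal mass to the blocks, so $G(P)=\|p-1\|=2\gamma$. This proves (i).

Every $Q\in\mathcal N$ satisfies $\|q-1\|<\gamma$ and $\|\Pi(q-1)\|<B^{-1/2}$. The second bound implies that each block has $Q$-mass at most $2/B$.

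*The detector.* On $\mathcal Y\times\mathcal Y$, define
$$\kappa(x,y):=(1-4^{-k})(-1)^{\omega(x,y)}+4^{-k}.$$
Then $|\kappa|\le1$, and $\kappa(x,y)=1$ when $x$ and $y$ lie in a common Lagrangian. Each row of $\kappa$ has mean zero, because $\sum_{y\ne0}(-1)^{\omega(x,y)}=-1$ for $x\ne0$.

The full matrix $((-1)^{\omega(x,y)})$ is a Hadamard matrix and has norm $2^k$. For mean-zero $u$ on $\mathcal Y$, the integral operator $\kappa$ therefore satisfies
$$\langle u,\kappa u\rangle\le(1-4^{-k})\frac{2^k}{4^k-1}\|u\|^2=2^{-k}\|u\|^2.$$
The bound extends to every $u$, since $\kappa$ annihilates constants.

Let $T$ be the U-statistic of $n$ observations with kernel
$$h((i,x),(j,y)):=B\,\mathbf 1\{i=j\}\,\kappa(x,y).$$
With $q_i:=q(i,\cdot)$, its mean is
$$\mathbb E_QT=\frac1B\sum_i\langle q_i-1,\kappa(q_i-1)\rangle.$$
This equals $\tau^2$ on $\mathcal A$, and it is at most $2^{-k}\gamma^2=\tau^2/4$ on $\mathcal N$.

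Now let $Q\in\mathcal N\cup\mathcal A$. The bound on block masses gives $(Q\otimes Q)h^2\le2B$. The conditional mean $h_1(i,x):=(\kappa q_i)(x)$ of the kernel satisfies $|h_1(i,x)|\le\min(2,\|q_i-1\|_1)$. Hence
$$Qh_1^2\le\min(4,\ 2\|q-1\|^2)\le4\tau^2,$$
where we use the first entry when $\tau=1$ and the second when $k=1$. The variance formula for U-statistics gives
$$\operatorname{Var}_QT\le\frac{4Qh_1^2}{n}+\frac{2(Q\otimes Q)h^2}{n(n-1)}\le\frac{16\tau^2}n+\frac{8B}{n^2}\le\frac{\tau^4}{64}.$$
By Chebyshev's inequality, $\phi=\mathbf 1\{T\ge\tau^2/2\}$ satisfies (ii).

*The posterior.* Draw the $L_i$ independently and uniformly, and observe $m$ points. Let $N_i$ be the number of points in block $i$, and let $\bar u_i$ be the posterior mean of $u_{L_i}$. We claim that
$$2^{-k}\,\mathbb E\|\bar u_i-1\|^2\le\frac{7\tau^2m}{kB}.\tag{S.4}$$

Suppose first that $k=1$. The three Lagrangians correspond to the three points of $\mathcal Y$, and $\bar u_i/3$ is their posterior probability vector. Each observation in block $i$ has divergence at most $2\tau^2$ from the uniform law. Pinsker's inequality gives
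$$\mathbb E\|\bar u_i-1\|^2\le6\,I(L_i;\text{data})\le6\cdot2\tau^2\,\mathbb EN_i=12\tau^2m/B.$$

Suppose next that $\tau=1$. Let $S$ be the span of the labels observed in block $i$, with dimension $j\le N_i$. The posterior is uniform on the Lagrangians containing $S$. These correspond to the Lagrangians of the symplectic space $S^\perp/S$, which has dimension $2(k-j)$.

The symplectic group is transitive on nonzero vectors. Each vector of $S^\perp\setminus S$ therefore belongs to $L_i$ with posterior probability $1/(2^{k-j}+1)$. Consequently,
$$\|\bar u_i\|^2\le\frac{(2^k+1)^2}{4^k-1}\,2^j\Bigl\{1+\frac{4^{k-j}-1}{(2^{k-j}+1)^2}\Bigr\}\le6\cdot2^{N_i}.$$
Also $\bar u_i=1$ when $N_i=0$, and $\|\bar u_i-1\|^2\le2^k$ always. Considering separately $N_i=0$, $1\le N_i<k/2$ and $N_i\ge k/2$, and using $6\cdot2^{-k/2}\le7/k$, we obtain $2^{-k}\|\bar u_i-1\|^2\le7N_i/k$. Taking expectations proves (S.4).

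Let $\bar P_m$ be the posterior mean of $P$. It gives equal mass to the blocks, so $G(\bar P_m)^2=\tau^2B^{-1}\sum_i\|\bar u_i-1\|^2$. By (S.4),
$$\mathbb E\,G(\bar P_m)^2\le4\gamma^2\,\frac{7\tau^2m}{kB}\le250^2\,\gamma^2\frac{m}{n^2s}.\tag{S.5}$$
Every selector satisfies $\mathbb E(-P\delta_{\widehat v})=\mathbb E(-\bar P_m\delta_{\widehat v})\le\mathbb E\,G(\bar P_m)$. This proves (iii). ∎

### S.2.3. Lower bound in Theorem 2.2

*The confidence term.* Take $\mathcal Z=\{0,1\}$, $\mathcal D=[-1,1]$, $\delta_v(z)=v(z-3/n)$ and $\gamma=1/n$. The null consists of the Bernoulli laws with parameter in $(2/n,4/n)$. Let $\mathcal A$ contain only the point mass at zero. Rejecting when all $n$ observations are zero has level at most $e^{-2}<1/4$ and power one.

A field that certifies on the all-zero sample with probability $0.9$ must satisfy $0.9(1-3/n)^m\le\alpha$. Hence $m\ge cn\log(1/\alpha)$.

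*The other two terms.* In Proposition 2.3, a field meeting the definition of $\mathfrak m$ selects an update of gain at least $\gamma$ with probability at least $0.8$. Every update has gain at least $-2\gamma$, so the expected gain is at least $0.4\gamma$. Part (iii) forces $m\ge cn^2s$.

If $nK\ge8192$, choose an admissible $s\in[K/4,K/2]$. The family lies in one ball of radius $K$, and we obtain $\mathfrak m\ge cn^2K$.

If $\sqrt H\ge4096$, choose an admissible $s\in[\sqrt H/(2n),\sqrt H/n]$. The family has at most $e^H$ members, and we obtain $\mathfrak m\ge cn\sqrt H$.

When either size condition fails, the corresponding term is at most a constant times $n\log(1/\alpha)$. Taking the largest of the three lower bounds proves (7). ∎

## S.3. Proofs of the consequences

*Proof of Corollary 2.4.* Take the median of $40$ independent copies of $\widehat G$. By Hoeffding's inequality, it is within $\varepsilon$ of $G(P)$ with probability at least $0.99$. Let $\gamma$ be the largest multiple of $\varepsilon$ not exceeding this median minus $3\varepsilon$. On that event,
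$$G(P)-5\varepsilon\le\gamma\le G(P)-2\varepsilon.$$

Conditional on $\gamma$, the test $\mathbf 1\{\widehat G\ge\gamma+\varepsilon\}$ is a detector for the target $\gamma$, and it detects $P$. Let $\nu$ combine the known input law with uniform labels, so that $\mathrm{KL}(P\|\nu)\le\log|\mathcal Y|$. Apply Theorem 2.1 to fresh data with $\alpha=0.01$. The total failure probability is at most $0.01+0.1+0.01<0.15$. ∎

*Proof of Corollary 2.5.* Lemmas S.1–S.3 use only the convexity of $\mathcal N$, not the loss. Lemma S.2 holds for every realization of the first two folds. Under an adaptive null, the running product of $f(Z_i)$ over the evaluation fold is therefore a supermartingale. This gives level $\alpha$. The power bound was established in the proof of Theorem 2.1.

For the lower bound, use the uniform mixture over the family in Proposition 2.3. The conditional law of observation $t+1$ is $\bar P_t$, and $G(\bar P_t)^2$ is a submartingale. Doob's inequality and (S.5) give
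$$\Pr\{\bar P_t\notin\mathcal N\text{ for some }t\le m\}\le250^2\,m/(n^2s).$$
Modify the process so that it samples from $\nu$ from the first such time onward. The modified process is an adaptive null, and it agrees with the mixture off the displayed event.

Every test with adaptive level $\alpha$ thus has average power at most $\alpha+250^2m/(n^2s)$. Power $0.9$ requires $m\ge cn^2s$. The choices of $s$ and the Bernoulli example in Section S.2.3 complete the proof. ∎

## S.4. Gaussian proofs

*Proof of Theorem 3.1.* After a linear change of coordinates, assume $\Sigma=I$. By sufficiency, take $\phi$ to be a function of the sum of its $n$ observations. Let $\mathcal K$ be the closure of the set of null means. It is convex and contains zero. Continuity of the power function keeps the level at most $1/4$ on $\mathcal K$.

Start from $y_1:=\widehat\mu$, computed on the reference fold. For $r=1,\ldots,R$, let $a_r$ be the Euclidean projection of $y_r$ onto $\mathcal K$, and put $w_r:=y_r-a_r$. Use an independent Brownian bridge to extend the sum of batch $r$ to a path $Y_t=t\mu+W_t$ on $[0,n]$, where $W$ is a standard Brownian motion.

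Define $M_t:=1+\mathbb E_{a_r}[\phi(Y_n)\mid Y_t]\in[1,2]$, where the expectation is computed under drift $a_r$. For $t<n$, let $\theta_{r,t}$ be the gradient of $\log M_t$ in the space variable. Put
$$h_r:=\frac1{2n}\int_0^n\theta_{r,t}\,dt,\qquad y_{r+1}:=a_r+h_r .$$

Under drift $a_r$, the process $M$ is a bounded martingale with $dM_t=M_t\langle\theta_{r,t},dY_t-a_r\,dt\rangle$. The path laws for drifts $a_r$ and $\mu$ are equivalent. Itô's formula therefore gives, almost surely under drift $\mu$,
$$\log\frac{M_n}{M_0}=\int\langle\theta_{r,t},dW_t\rangle+\int\langle\theta_{r,t},\mu-a_r\rangle\,dt-\frac12\int\|\theta_{r,t}\|^2dt .$$

As in Lemma S.3, the following three bounds hold together with probability at least $0.92$:

1. $\frac12\|y_1-\mu\|^2\le R/(100n)$;
2. the sum of $\log(M_n/M_0)$ over the batches is at least $R/4$;
3. $\sum_r\{\int\langle\theta_{r,t},dW_t\rangle-\frac14\int\|\theta_{r,t}\|^2dt\}\le8$.

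The third bound is Markov's inequality for the exponential supermartingale with integrand $\theta/2$. On the intersection, Jensen's inequality gives
$$\sum_r\bigl\{\langle h_r,\mu-a_r\rangle-\tfrac12\|h_r\|^2\bigr\}\ge\frac1{2n}\sum_r\int\bigl\{\langle\theta_{r,t},\mu-a_r\rangle-\tfrac14\|\theta_{r,t}\|^2\bigr\}dt\ge\frac{R/4-8}{2n}.$$

Expanding $\|\mu-y_r\|^2$ and $\|\mu-y_{r+1}\|^2$ about $a_r$ gives the analogue of (S.2):
$$\sum_r\bigl\{\langle w_r,\mu-a_r\rangle-\tfrac12\|w_r\|^2\bigr\}=\sum_r\bigl\{\langle h_r,\mu-a_r\rangle-\tfrac12\|h_r\|^2\bigr\}+\tfrac12\|\mu-y_{R+1}\|^2-\tfrac12\|\mu-y_1\|^2 .$$
The right side is at least $0.1R/n$.

Let $w:=R^{-1}\sum_rw_r$. The projection property gives $\langle w_r,a-a_r\rangle\le0$ for $a\in\mathcal K$. Hence, for every $a\in\mathcal K$,
$$\langle w,\mu-a\rangle\ge\frac{0.1}n+\frac12\|w\|^2\ge\|w\|\sqrt{0.2/n}.\tag{S.6}$$
In particular, $w\ne0$ on this event. Put $u:=w/\|w\|$, with an arbitrary unit vector when $w=0$.

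Let $\overline X$ be the mean of the evaluation fold, and use the confidence set
$$\widehat{\mathcal C}:=\bigl\{a:\langle u,a\rangle\ge\langle u,\overline X\rangle-\sqrt{2\log(1/\alpha)/N}\bigr\}.$$
It contains $\mu$ with probability at least $1-\alpha$. By (6) and (S.6), it is disjoint from $\mathcal K$ unless $\langle u,\overline X-\mu\rangle\le-0.4/\sqrt n$. That event has probability at most $e^{-0.08N/n}<0.01$. Define the field by (5) and apply the minimax theorem as before. ∎

*Proof of Corollary 3.2.* The sample mean has $r_N(\mu)=d/(2N)$.

Multiplying the sample mean by $\Sigma(\Sigma+\lambda I)^{-1}$ gives the ridge estimator. With $\xi=\Sigma^{-1}\mu$, its risk satisfies
$$2r_N(\mu)=\lambda^2\langle\xi,\Sigma(\Sigma+\lambda I)^{-2}\xi\rangle+\frac{\operatorname{tr}\{\Sigma^2(\Sigma+\lambda I)^{-2}\}}N\le\frac{\lambda\|\xi\|^2}4+\frac{d_\lambda}N .$$
Substitution in (6) proves both upper bounds.

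For the lower bound, let $\Sigma=I$ and let $\mathcal D$ be the unit ball, so that the available gain is $\|\mu\|$. Put $\gamma^2=32\sqrt d/n$ and $b=2\gamma/\sqrt d$, and take $\mu\in\{-b,b\}^d$.

From $n$ observations, $\|\overline X\|^2-d/n$ has mean $\|\mu\|^2$ and variance $4\|\mu\|^2/n+2d/n^2$. The variance is at most $0.51\gamma^4$ when $\|\mu\|\le2\gamma$. By Chebyshev's inequality, thresholding at $2.5\gamma^2$ gives a detector for this family.

Now take $m$ observations and the uniform prior on the family. The posterior mean has coordinates $b\tanh(mb\overline X_j)$. Its expected squared norm is at most $4\gamma^2x(1+x)$, where $x=mb^2=128m/(n\sqrt d)$. As in Section S.2.3, certification requires expected gain at least $0.4\gamma$. This forces $x\ge c$, and hence $m\ge cn\sqrt d$. ∎
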